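\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\sig}{\sigma}
\newcommand{\ws}{w_s}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Minimizing Lifetime Poverty with Small Transaction Costs:\\ Beyond the Two-Thirds Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An individual with constant consumption and a constant hazard rate trades in a Black--Scholes market to minimize her lifetime poverty, plus a penalty for bankruptcy. We study how much she loses when trades carry a small proportional cost $\eps$. The poverty function may be any non-increasing function of wealth that is Lipschitz near the ruin level and vanishes near the safe level. For every such function, we find the order of the loss. We also give a formula for its leading term, built from one-dimensional obstacle problems. We prove that the formula is exact if and only if the frictionless optimal investment never jumps by a factor larger than four; in particular, it is exact whenever the poverty function is continuous. It follows that the classical $\eps^{2/3}$ law holds if and only if the poverty function lies in the Sobolev space $W^{1,4/3}$. For the Foster--Greer--Thorbecke functions with exponent $0\le\alpha<1/4$, the loss has order $\eps^{(2\alpha+1)/(\alpha+2)}$, and for $\alpha=1/4$ it has order $\eps^{2/3}\log(1/\eps)$.
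\end{abstract}

\section{Introduction}

Poverty is usually measured against a line. In the family of Foster, Greer, and Thorbecke \cite{FGT}, a person whose resources $x$ lie below the line $d$ counts in proportion to $(d-x)^\alpha$, and $\alpha=0$ gives the headcount. Cohen and Young \cite{CY} asked how an individual should invest to minimize a measure of this kind over her lifetime, with a penalty for bankruptcy, and they solved the problem for the headcount. Their optimal holding of the risky asset jumps at the poverty line. Wealth crosses that line infinitely often, so the strategy calls for infinitely many block trades, like the stop-loss strategy of Carr and Jarrow \cite{CJ}. We ask what the individual should do instead, and how much she loses, when each trade carries a small proportional cost $\eps$.

The standard answer is that the loss has order $\eps^{2/3}$. This law originates with Shreve and Soner \cite{SS}, Whalley and Wilmott \cite{WW}, and Jane\v{c}ek and Shreve \cite{JS}, and it has been extended to general preferences and markets.\footnote{See Soner and Touzi \cite{ST} for homogenization, Kallsen and Muhle-Karbe \cite{KMK} for the general form of the coefficient, Cai et al.\ \cite{CRT} for lower bounds on the cost of tracking a target, and Bouchard and Muhle-Karbe \cite{BMK} for upper bounds on the loss. For lifetime ruin with transaction costs, Bayraktar and Zhang \cite{BZ} characterize the value function as a viscosity solution.} Those results require the frictionless strategy to be a smooth function of the state, or at least a continuous semimartingale. In the poverty problem, the frictionless strategy is exactly as rough as the poverty function, which may have jumps, cusps, or a singular part. We know of no earlier expansion that covers such strategies.

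We work with constant consumption and a constant hazard rate. We allow any non-increasing poverty function that is Lipschitz near the ruin level and vanishes near the safe level. Our main result, Theorem \ref{thm:main}, gives the order of the loss as an explicit integral involving only the poverty function. It also gives a single formula for the leading term, along with a strategy that attains it, under one condition: the frictionless holding must never jump by a factor larger than four. That condition is necessary for the formula, and it holds automatically for continuous poverty functions. When it fails, we obtain the order of the loss but not the constant. By evaluating the formula, we show that the two-thirds law holds exactly on $W^{1,4/3}$. Every exponent between $1/2$ and $2/3$ occurs within the Foster--Greer--Thorbecke family, with a transition at $\alpha=1/4$.

Mathematically, we treat each dollar as a separate problem of switching between the two assets. This slicing is a known idea when the driving process is uncontrolled.\footnote{See Guo and Tomecek \cite{GT}, and the boundary equations of Martin and Sch\"oneborn \cite{MS}. Dai and Yi \cite{DY} connect transaction costs with double obstacle problems. The strategy that results from slicing is a Preisach hysteresis operator; see Visintin \cite{Vis}.} Here, the position determines the volatility of wealth, so the dollars interact, and that interaction produces the factor four. We also borrow the use of correctors from \cite{ST} and of occupation measures from \cite{CRT}. Our corrector differs in that it does not linearize the frictionless strategy or presuppose a scale.

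The paper proceeds as follows. In Section \ref{sec:model}, we state the problem and prove a verification lemma. In Section \ref{sec:general}, we study a related free-boundary problem and prove the main theorem. In Section \ref{sec:specific}, we compute the loss for specific classes of poverty functions. We close in Section \ref{sec:concl}.

\section{The model}\label{sec:model}

In Section \ref{sec:statement}, we add transaction costs to the model of \cite{CY}. In Section \ref{sec:verif}, we express the cost of an arbitrary strategy in terms of the frictionless solution.

\subsection{Background and statement of problem}\label{sec:statement}

The riskless asset earns interest at the rate $r>0$. The risky asset follows geometric Brownian motion with drift $\mu>r$ and volatility $\sig>0$, driven by a Brownian motion $B$ with its augmented filtration. The individual consumes at the constant rate $c$, earns income at the constant rate $A<c$, and dies at an independent exponential time with hazard rate $\la>0$. The \emph{safe level} is $\ws=(c-A)/r$, and the \emph{ruin level} is a number $a<\ws$.

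Throughout, the \emph{poverty function} $l:\R\to[0,\infty)$ is non-increasing, Lipschitz in a neighborhood of $a$, and zero on $(d,\infty)$ for some $d\in(a,\ws)$. By convention, it is constant on $(-\infty,a]$. The penalty for ruin is $\rho>0$, and, as in \cite{CY}, we assume $\rho\ge l(a)/\la$.

A strategy is an adapted, right-continuous process $Z$ of finite variation, with $Z_{0-}=0$, which records net purchases of the risky asset. Let $|Z|$ denote its variation. The amount $\Pi$ in the risky asset, the wealth $W$, and the bank account $K=W-\Pi$ follow
\begin{align*}
d\Pi_t&=\Pi_t(\mu\,dt+\sig\,dB_t)+dZ_t,\\
dW_t&=\big[(\mu-r)\Pi_t-r(\ws-W_t)\big]dt+\sig\Pi_t\,dB_t-\eps\,d|Z|_t,\\
dK_t&=-r(\ws-K_t)\,dt-dZ_t-\eps\,d|Z|_t.
\end{align*}
We fix the initial wealth $W_{0-}=w\in(a,\ws)$ and an arbitrary initial position $\Pi_{0-}$. Let $\tau=\inf\{t\ge0:W_t\le a\}$. A strategy is \emph{admissible} if no fee takes wealth strictly below $a$. The value of the problem is
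\[
V^\eps=\inf_Z J(Z),\qquad J(Z)=\E\left[\int_0^\tau e^{-\la t}\,l(W_t)\,dt+\rho\,e^{-\la\tau}\right].
\]

Estimates are asserted for all sufficiently small $\eps$. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ that is independent of $\eps$, of the strategy, and of the running variables. We write $f\asymp g$ if $f\lesssim g\lesssim f$, and $f\sim g$ if $f/g\to1$.

\subsection{Verification lemma}\label{sec:verif}

Set $\gamma=(\mu-r)/\sig^2$ and $m=\frac12(\mu-r)^2/\sig^2$, and let $p>1$ solve $\la=rp-mp/(p-1)$. Define
\[
s(x)=\frac{\ws-x}{\ws-a},\qquad \pi^0(x)=\frac{\gamma}{p-1}\,(\ws-x).
\]
The function $\pi^0$ is Young's \cite{Young} strategy for minimizing the probability of lifetime ruin. Cohen and Young construct the frictionless solution when $l$ has one step, and we need it for general $l$.

\begin{lemma}\label{lem:V}
There exist a decreasing, convex $V\in C^1[a,\ws]$, with $V'$ absolutely continuous and $V(a)=\rho$, and a bounded function $\pi^*\ge\pi^0$ on $[a,\ws)$, such that
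\begin{equation}\label{eq:HJB}
V''=\frac{\gamma|V'|}{\pi^*}\ \text{ a.e.},\qquad \la V=\Big(\frac{\mu-r}{2}\,\pi^*-r(\ws-x)\Big)V'+l\ \text{ everywhere}.
\end{equation}
On $(d,\ws)$, $V$ is a positive multiple of $s^p$ and $\pi^*=\pi^0$. Moreover, as measures,
\begin{equation}\label{eq:dpi}
d\pi^*=\frac{2\,dl}{(\mu-r)|V'|}+O(1)\,dx.
\end{equation}
\end{lemma}

\begin{proof}
Let $P^0=\frac{\mu-r}{2}\pi^0$. For $\theta>0$, set $V=\theta s^p$ and $Y=-V'$ on $[d,\ws]$, and continue these functions to the left by
\[
V'=-Y,\qquad Y'=-\frac{mY}{\max(P,P^0/2)},\qquad P:=r(\ws-x)+\frac{l-\la V}{Y}.
\]
This system is measurable in $x$ and locally Lipschitz in $(V,Y)$ for $Y>0$, and $|Y'|/Y$ is bounded on $[a,d]$. Thus, the solution exists on $[a,d]$, and $V(a)$ is continuous in $\theta$ and comparable to $\theta$. Choose $\theta$ so that $V(a)=\rho$. Differentiation gives
\[
dP=\frac{dl}{Y}+\left(\la-r+m\,\frac{P-r(\ws-x)}{\max(P,P^0/2)}\right)dx.
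\]
The function $P^0$ solves this equation without the term $dl/Y\le0$, and it agrees with $P$ to the right of $d$. Gronwall's inequality, applied from right to left, gives $P\ge P^0$. The truncation is, therefore, inactive, and $\pi^*=2P/(\mu-r)$ has the stated properties.
\end{proof}

We define $V''$ at every point of $[a,\ws)$ by \eqref{eq:HJB}, and we extend $V$ by zero beyond $\ws$. Let
\[
\calL^\pi g=\big((\mu-r)\pi-r(\ws-x)\big)g'+\tfrac12\sig^2\pi^2g''-\la g,
\]
and set $H(x,\pi)=\calL^\pi V(x)+l(x)$. Then $H=0$ for $x\ge\ws$. For $x<\ws$, \eqref{eq:HJB} gives
\begin{equation}\label{eq:H}
H=\tfrac12\sig^2V''(\pi-\pi^*)^2=|V'|\,\sig^2\pi^2F(\pi^*,\pi),\qquad F(u,\pi):=\frac{\gamma}{2u}\Big(1-\frac u\pi\Big)^2,
\end{equation}
in which the second expression requires $\pi\ne0$. Note that $F_\pi(u,\pi)=\gamma(\pi-u)/\pi^3$.

Let $g_1$ and $g_2$ solve $\calL^{\pi^*}g=0$ on $[a,\ws)$, with $g_1(a)=0$, $g_1'(a)=1$, and $g_2=V$ on $(d,\ws)$. Because $\la>0$, $g_1$ is increasing, and $g_2$ is positive and decreasing. Define the Green function
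\[
G(x',x)=\frac{2\,g_1(x\wedge x')\,g_2(x\vee x')}{(g_1'g_2-g_1g_2')(x)},\qquad G(x)=G(w,x).
\]
One can think of $G(x)$ as the expected local time that frictionless wealth spends at $x$ before death or ruin. It is continuous and positive on $(a,\ws)$. It is also bounded. Indeed, near $\ws$ the equation is of Euler type, with exponents $p$ and $p'<0$, so $G$ is a multiple of $s^{1-p'}$ there.

For an admissible strategy, define the \emph{excess cost} $\calE=J(Z)-V(w)$, and write
\[
\av{f}=\E\int_0^\tau e^{-\la t}f_t\,dt,\qquad \N(\zeta)=\E\int_{[0,\tau]}e^{-\la t}\zeta(W_t)\,d|Z|_t.
\]
Inside $\av{\cdot}$, functions are evaluated along the controlled process. At a block trade, $\zeta(W_t)$ stands for the average of $\zeta$ over $[W_t,W_{t-}]$.

\begin{lemma}\label{lem:verif}
Every admissible strategy satisfies
\begin{equation}\label{eq:excess}
\calE=\av{H}+\eps\N(|V'|).
\end{equation}
Moreover, for fixed $b\in(d,\ws)$ and for every bounded Borel function $\omega\ge0$ that vanishes outside $[a,b]$,
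\begin{equation}\label{eq:green}
\left|\av{\omega\,\sig^2\Pi^2}-\int\omega\,G\,dx\right|\lesssim\big(\sqrt{\calE}+\calE\big)\int\omega\,dx.
\end{equation}
\end{lemma}

\begin{proof}
It\^o's formula holds for functions with an absolutely continuous derivative, with any Borel version of the second derivative \cite[Chapter IV]{Protter}. Apply it to $e^{-\la t}V(W_t)$. Trades contribute exactly $\eps\N(|V'|)$. Because $V$ and $l$ are bounded and $H\ge0$, we can remove the localization, and \eqref{eq:excess} follows.

Next, let $g=\int G(\cdot,x)\omega(x)\,dx$. Then $g(a)=0$, $\calL^{\pi^*}g=-\sig^2(\pi^*)^2\omega$, and $g=\theta V$ on $[b,\infty)$ for some constant $\theta$. That constant, as well as $|g|$ and $|g'|$ on $[a,b]$, is $\lesssim\int\omega$. On $[a,b]$, eliminate $g''$ to see that $\calL^\pi g+\sig^2\pi^2\omega$ is a quadratic polynomial in $\pi$ that vanishes at $\pi^*$ and has coefficients of size $\lesssim\int\omega$. On $(b,\infty)$, the same expression equals $\theta H$. Hence, everywhere,
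\[
|\calL^\pi g+\sig^2\pi^2\omega|\lesssim(\sqrt H+H)\int\omega,\qquad |g'|\lesssim|V'|\int\omega.
\]
Apply It\^o's formula to $e^{-\la t}g(W_t)$, and use \eqref{eq:excess} and the Cauchy--Schwarz inequality.
\end{proof}

Our object of study is the \emph{loss}
\[
L(\eps)=V^\eps-V(w).
\]

\begin{remark}
$V(w)$ is the frictionless value. It is a lower bound by the proof of \eqref{eq:excess}. Conversely, an investor who copies $\Pi$ without paying fees is at least as wealthy, and she has no greater cost because $\rho\ge l(a)/\la$. Thus, the frictionless value is at most $V^\eps$, which tends to $V(w)$ by Proposition \ref{prop:upper} below.
\end{remark}

\section{General poverty function}\label{sec:general}

We first attach a length scale to the poverty function. Then, in Section \ref{sec:FBP}, we analyze an auxiliary free-boundary problem, and in Section \ref{sec:relation}, we connect it with the loss.

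\subsection{A length scale for the poverty function}

Define
\begin{equation}\label{eq:delta}
\begin{gathered}
\delta(x)=\sup\left\{\delta>0:\ \delta^2\big(\delta+l(x-\delta)-l(x+\delta)\big)\le\eps\right\},\\
v(x)=\frac{\eps}{\delta(x)^2},\qquad Q(\eps)=\int_a^{\ws}v(x)^2\,dx.
\end{gathered}
\end{equation}
Roughly, $\delta$ is the distance that wealth should move between buying and selling, and $v$ is the error in the position that the individual should tolerate.

\begin{lemma}\label{lem:scale}
\begin{enumerate}
\item[(i)] $\delta$ is $1$-Lipschitz, and $\sqrt\eps\lesssim\delta\le\eps^{1/3}\le v\lesssim1$. The oscillation of $l$ on $(x-\delta,x+\delta)$ is at most $v-\delta$, while $l(x_1)-l(x_2)\ge v-\delta$ whenever $x_1<x-\delta$ and $x_2>x+\delta$. In particular, $v\lesssim\eps^{1/3}$ in fixed neighborhoods of $a$ and $\ws$.
\item[(ii)] Every compact $E\subset[a,\ws]$ contains finitely many points $x_i$ such that, with $\delta_i=\delta(x_i)$, the intervals $(x_i-2\delta_i,x_i+2\delta_i)$ are disjoint and $\int_E\delta^{-n}dx\lesssim\sum_i\delta_i^{1-n}$ for $n=3,4$.
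\item[(iii)] $\eps^{2/3}\lesssim Q\lesssim\sqrt\eps$. For $R\ge1$, let $\calZ_R$ be the finite set of points at which $l$ jumps by at least $1/(2R^2)$, and let $X_R$ be the set of points of $[a,\ws]$ farther than $R\sqrt\eps$ from $\calZ_R$. For small $\eps$, depending on $R$, we have $v\le R^{-2}$ on $X_R$ and $\int_{X_R}v^2dx\lesssim\sqrt\eps/R$, with a constant independent of $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The expression in braces in \eqref{eq:delta} increases with the interval $[x-\delta,x+\delta]$, and part (i) follows.

For (ii), let $x_1$ minimize $\delta$ on $E$, delete all $x$ with $|x-x_1|<4\delta(x)$, and repeat on the remaining compact set. For $j>i$, we have $|x_j-x_i|\ge4\delta_j\ge2\delta_i+2\delta_j$, so the intervals are disjoint, and the procedure stops. A point deleted at step $i$ satisfies $\delta(x)\ge\max(\delta_i,|x-x_i|/4)$. Integrating this bound proves (ii).

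By (i) and (ii), $\int v/\delta\,dx\lesssim\sum_iv(x_i)\le\sum_i\delta_i+l(a)\lesssim1$. Also, $v^2=\sqrt{\eps v}\cdot v/\delta$. Finally, for small $\eps$ and $x\in X_R$, $l$ falls by at most $3/(4R^2)$ on $[x-R\sqrt\eps,x+R\sqrt\eps]$, so $\delta(x)\ge R\sqrt\eps$. These three facts give (iii).
\end{proof}

\subsection{Related free-boundary problem}\label{sec:FBP}

The frictionless investor keeps $k^*(x)=x-\pi^*(x)$ in the bank. Let $y_0=\inf k^*-1$, and label dollars by $y\in(y_0,\ws)$; all integrals in $y$ are over this interval. Dollar $y$ belongs in the bank when $y<k^*(x)$. Define
\[
\varphi(x,y)=\frac{\gamma\,(k^*(x)-y)}{\max\big(x-y,\ \pi^0(x)/2\big)^3}.
\]
The maximum only keeps $\varphi(\cdot,y)$ bounded. When $x-y\ge\pi^0(x)/2$, we have $\varphi=-\partial_yF(\pi^*(x),x-y)$, so $|\varphi|$ measures the cost of keeping dollar $y$ in the wrong asset.

For each $y$, let $D_y$ be the unique maximizer of $\int_a^{\ws}\big(\varphi(x,y)D-\frac\eps4(D')^2\big)dx$ among $D\in W^{1,2}$ with $|D|\le1$ and $D(\ws)=1$. It depends continuously on $y$. By the standard regularity theory for obstacle problems \cite{KS}, $D_y'$ is Lipschitz, and $D_y$ solves the free-boundary problem
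\begin{equation}\label{eq:FBP}
\begin{cases}
-\dfrac\eps2D_y''=\varphi(\cdot,y)\,\one_{\{|D_y|<1\}}&\text{a.e.},\\[6pt]
D_y\,\varphi(\cdot,y)\ge0&\text{a.e.\ on }\{|D_y|=1\},\\[2pt]
D_y'(a)=0,\quad D_y(\ws)=1.
\end{cases}
\end{equation}
The set $\{|D_y|<1\}$ is the no-trade region of dollar $y$. Our formula for the loss is
\begin{equation}\label{eq:T}
T(\eps)=\int_a^{\ws}G(x)\,|V'(x)|\,h(x)\,dx,\qquad h(x)=\frac12\int|\varphi(x,y)|\,\one_{\{|D_y(x)|<1\}}\,dy.
\end{equation}

We will use the following \emph{growth principle}. Suppose $\pm\varphi(\cdot,y)\ge\varphi_0>0$ within distance $\beta$ of $x$, with $x+\beta<\ws$. By \eqref{eq:FBP}, $1\mp D_y$ is convex there, and its second derivative is at least $2\varphi_0/\eps$ almost everywhere on the set where it is positive. If it is positive at $x$, move in a direction in which it does not decrease; that direction can be taken to the right if $x-\beta\le a$. We find that $1\mp D_y$ exceeds $\varphi_0\beta^2/\eps$ within distance $\beta$ of $x$. In particular, $D_y(x)=\pm1$ if $\varphi_0\beta^2\ge2\eps$.

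\begin{lemma}\label{lem:band}
There is a constant $M$ such that $D_y(x)=\sgn(k^*(x)-y)$ whenever
\[
|k^*(x)-y|\ge Ms(x)v(x)\qquad\text{or}\qquad x-y\le\pi^0(x)/2.
\]
Moreover, $|D_y'|\lesssim1/(s\delta)$ and $h\lesssim v^2/s$.
\end{lemma}

\begin{proof}
We claim that, for some constant $M_0$ and every $\beta\in(0,\eps^{1/3}]$, we have $D_y(x)=\pm1$ whenever $\pm(k^*-y)\ge M_0\,\eps s(x)/\beta^2$ within distance $s(x)\beta$ of $x$.

Choose $C_0$ with $\ws-k^*\le C_0s$, and set $C_1=\max(4C_0,\ws-y_0)$. If $\ws-y\le C_1s(x)$, then the denominator of $\varphi$ is $\lesssim s(x)^3$ near $x$, and the claim follows from the growth principle. Otherwise, define $x_1\in[a,x)$ by $C_1s(x_1)=\ws-y$. Then $k^*-y\ge C_1s(x_1)/2$ wherever $s\le2s(x_1)$, so the first case, with $\beta=\eps^{1/3}$, gives $D_y(x_1)=1$. On $[x_1,\ws]$, the function $1-D_y\ge0$ is convex and vanishes at both ends. Thus, $D_y(x)=1$, which proves the claim.

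By \eqref{eq:dpi} and Lemma \ref{lem:scale}(i), $k^*$ oscillates by $\lesssim sv$ within distance $s\delta$ of $x$; near $\ws$, use that $k^*$ is affine. So, the claim with $\beta=\delta(x)$ handles the first alternative in the lemma. The claim with $\beta=\eps^{1/3}$ handles the second, because $\pi^*\ge\pi^0$.

It follows that $|\varphi|\lesssim v/s^2$ on $\{|D_y|<1\}$, which gives the bound on $h$ and also $|D_y''|\lesssim(s\delta)^{-2}$. Interpolate with $|D_y|\le1$ on $[x,x+s\delta/2]$ to bound $D_y'$.
\end{proof}

In particular,
\begin{equation}\label{eq:dom}
G\,|V'|\,h\lesssim s^{p-2}v^2.
\end{equation}
The weight $s^{p-2}$ is integrable, and $v=\eps^{1/3}$ near $\ws$.

\begin{proposition}\label{prop:order}
$T(\eps)\asymp Q(\eps)$.
\end{proposition}

\begin{proof}
The upper bound follows from \eqref{eq:dom}. For the lower bound, consider a window $I=(x-2\beta,x+2\beta)$ inside a fixed compact subset of $(a,\ws)$, with outer quarters $I_1$ and $I_2$. We claim that
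\begin{equation}\label{eq:window}
\inf_{I_2}k^*-\sup_{I_1}k^*\gtrsim\eps/\beta^2\qquad\text{implies}\qquad\int_Ih\,dx\gtrsim\eps^2/\beta^3.
\end{equation}
Take $y$ in the middle third of the gap, so that $-\varphi\gtrsim\eps/\beta^2$ on $I_1$ and $\varphi\gtrsim\eps/\beta^2$ on $I_2$. If $|D_y|<1$ a.e.\ on $I_1$ or a.e.\ on $I_2$, then $\int_I|\varphi|\one_{\{|D_y|<1\}}dx\gtrsim\eps/\beta$. Otherwise, $D_y=-1$ somewhere in $I_1$ and $D_y=1$ somewhere in $I_2$, with $D_y'=0$ at both points. Then $\int_I|D_y''|\,dx\ge1/(2\beta)$, and \eqref{eq:FBP} gives the same bound. Integrate in $y$ to obtain \eqref{eq:window}.

On $(d,\ws)$, $k^*$ is affine with slope greater than $1$. Applying \eqref{eq:window} to $\asymp\eps^{-1/3}$ disjoint windows with $\beta=\eps^{1/3}$ gives $T\gtrsim\eps^{2/3}$.

Next, let $E=\{x\in[a,\ws]:\delta(x)\le\theta\eps^{1/3}\}$ for a small constant $\theta$. On $E$, we have $\delta\le\theta^3v$. By Lemma \ref{lem:scale}(i) and \eqref{eq:dpi}, $E$ stays away from $a$ and $\ws$, and \eqref{eq:window} applies at each $x\in E$ with $\beta=\delta(x)$. Lemma \ref{lem:scale}(ii) gives $T\gtrsim\sum_i\eps^2\delta_i^{-3}\gtrsim\int_Ev^2dx$. Outside $E$, we have $v^2\lesssim\eps^{2/3}$.
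\end{proof}

On small scales, \eqref{eq:FBP} has an explicit solution. Call a locally bounded function $\psi$ on $\R$ a \emph{crossing} if, for some $\xi_0$, $\sgn(\xi-\xi_0)\psi(\xi)$ has a positive lower bound outside each neighborhood of $\xi_0$. There is then a unique interval $(\xi_-,\xi_+)$ that obeys the equal-area rule
\begin{equation}\label{eq:area}
\int_{\xi_-}^{\xi_+}\psi\,d\xi=0,\qquad\int_{\xi_-}^{\xi_+}\xi\,\psi\,d\xi=1,
\end{equation}
and we set $\kappa[\psi]=\frac12\int_{\xi_-}^{\xi_+}|\psi|\,d\xi$. Indeed, let $\Xi_\pm(t)$ be the points on either side of $\xi_0$ at which the integral of $|\psi|$ from $\xi_0$ reaches $t$. Then \eqref{eq:area} says that $\xi_\pm=\Xi_\pm(\kappa)$ and
\begin{equation}\label{eq:kappa}
\int_0^\kappa\big(\Xi_+(t)-\Xi_-(t)\big)\,dt=1.
\end{equation}
Let $D^\psi$ be the $C^1$ function that equals $-1$ to the left of $\xi_-$, equals $1$ to the right of $\xi_+$, and solves $-\frac12D''=\psi$ in between, where it is strictly increasing.

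\begin{lemma}\label{lem:blowup}
Let $x$, $y$, and $\beta$ depend on $\eps$, with $\beta\to0$ and with $x$ in a compact subset of $(a,\ws)$. Suppose that $\eps^{-1}\beta^2\varphi(x+\beta\,\cdot\,,y)\to\psi$ in $L^\infty_{\rm loc}(\R)$, and set $\widetilde D=D_y(x+\beta\,\cdot\,)$.

If $\psi$ is a crossing, then $\widetilde D\to D^\psi$ locally uniformly, and eventually $\widetilde D=D^\psi$ on each compact set disjoint from $[\xi_-,\xi_+]$. If $\pm\psi$ has a positive lower bound on $\R$, then eventually $\widetilde D=\pm1$ on each compact set.
\end{lemma}

\begin{proof}
The last statement is the growth principle. Suppose $\psi$ is a crossing. The second derivatives of $\widetilde D$ are locally bounded, so we may consider a limit point $D$ in $C^1_{\rm loc}$. It is convex to the left of $\xi_0$ and concave to the right. By the growth principle, it equals $-1$ far to the left and $1$ far to the right. Thus, $D$ is non-decreasing, and $\{|D|<1\}$ is a bounded interval. On that interval, $-\frac12D''=\psi$, and $D'=0$ at its ends. Integration by parts gives \eqref{eq:area}, so $D=D^\psi$.

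Finally, if $|\widetilde D|<1$ at a point of a given compact set disjoint from $[\xi_-,\xi_+]$, then the growth principle bounds $|\widetilde D-D^\psi|$ away from zero at a nearby point. This is impossible for small $\eps$.
\end{proof}

Let $z$ be a discontinuity of $l$, and write $\pi_\pm=\pi^*(z\pm)$, so that $\pi_->\pi_+$. Take $x=z$, $\beta=\sqrt\eps$, and $y=z-u$ in Lemma \ref{lem:blowup}. For $u\notin[\pi_+,\pi_-]$, the limit has one sign. For $u\in(\pi_+,\pi_-)$, it is the crossing
\[
\psi_u(\xi)=\gamma\,\frac{u-\pi_\pm}{u^3}\qquad\text{for }\pm\xi>0,
\]
and \eqref{eq:area} gives
\[
\xi_\pm(u)=\pm\sqrt{\frac{2u^3}{\gamma(\pi_--\pi_+)}\left(\frac{\pi_--u}{u-\pi_+}\right)^{\pm1}},\qquad
\kappa[\psi_u]=\sqrt{\frac{2\gamma(u-\pi_+)(\pi_--u)}{(\pi_--\pi_+)\,u^3}}.
\]
Define $\Lambda(z)=\int_{\pi_+}^{\pi_-}\kappa[\psi_u]\,du$.

\begin{proposition}\label{prop:jumps}
The function $\xi_-$ is strictly decreasing. The function $\xi_+$ is strictly decreasing if $\pi_-\le4\pi_+$, and otherwise it is strictly increasing on some interval. Moreover,
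\[
\lim_{\eps\to0}\eps^{-1/2}\,T(\eps)=\sum_zG(z)\,|V'(z)|\,\Lambda(z)<\infty,
\]
in which the sum is over the discontinuities of $l$.
\end{proposition}

\begin{proof}
The claim about $\xi_-$ is clear. The derivative of $\xi_+$ has the sign of
\[
\frac{3(\pi_--u)(u-\pi_+)}{u}-(\pi_--\pi_+).
\]
This expression has its unique maximum at $u=\sqrt{\pi_+\pi_-}$, where it equals $2(\sqrt{\pi_-}-\sqrt{\pi_+})(\sqrt{\pi_-}-2\sqrt{\pi_+})$. That proves the claim about $\xi_+$.

By Lemma \ref{lem:blowup} and bounded convergence,
\[
\eps^{-1/2}\int_{|x-z|\le R\sqrt\eps}h\,dx\ \longrightarrow\ \frac12\int_{\pi_+}^{\pi_-}\int_{\xi_-(u)}^{\xi_+(u)}|\psi_u(\xi)|\,\one_{\{|\xi|\le R\}}\,d\xi\,du,
\]
and the right side increases to $\Lambda(z)$ as $R\to\infty$. By \eqref{eq:dom} and Lemma \ref{lem:scale}(iii), the contribution of $X_R$ to $T$ is $\lesssim\sqrt\eps/R+\eps^{2/3}$. Sum over $z\in\calZ_R$, and let $R\to\infty$. The limit is finite because $T\lesssim\sqrt\eps$.
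\end{proof}

\subsection{Relation between the free-boundary problem and the loss}\label{sec:relation}

The solutions of \eqref{eq:FBP} define a strategy, which we call the \emph{switching strategy}. Each dollar $y$ carries a state $j_y\in\{-1,1\}$, with $1$ meaning that it is in the bank. Initially, $j_y=1$ exactly when $y<k^*(w)$. The individual reviews her portfolio at a sequence of times, beginning at time $0$. At a review with wealth $x$, she proceeds as follows.
\begin{enumerate}
\item She sets $j_y=\pm1$ if $\pm D_y(x)\ge1-\eps^{1/4}$, and she leaves the other states unchanged.
\item She trades so that $K=y_0+\int\one_{\{j_y=1\}}dy$. If the fee would take wealth below $a$, she stops the trade when wealth equals $a$.
\item She holds the next review when wealth has moved by $\eps s(x)$ from its value after the fee. Until then, she keeps $K$ constant by selling the risky asset at the rate $r(\ws-K)/(1-\eps)$.
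\end{enumerate}

\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:statement}, the following statements hold as $\eps\to0$, with $Q$ and $T$ given by \eqref{eq:delta} and \eqref{eq:T}.
\begin{enumerate}
\item[(i)] $L(\eps)\asymp T(\eps)\asymp Q(\eps)$, and the excess cost of the switching strategy has the same order.
\item[(ii)] If
\begin{equation}\label{eq:four}
\pi^*(z-)\le4\,\pi^*(z+)\qquad\text{at every discontinuity $z$ of $l$},
\end{equation}
in particular if $l$ is continuous, then $L(\eps)\sim T(\eps)$, and the switching strategy has excess cost $(1+o(1))L(\eps)$.
\item[(iii)] If \eqref{eq:four} fails, then $\liminf L(\eps)/T(\eps)>1$.
\end{enumerate}
\end{theorem}

The theorem follows from Proposition \ref{prop:order} and from Propositions \ref{prop:upper} and \ref{prop:lower} below.

\begin{proposition}\label{prop:upper}
The switching strategy is admissible and satisfies $\calE\lesssim Q$. Under \eqref{eq:four}, it satisfies $\calE\le(1+o(1))T$.
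\end{proposition}

\begin{proof}
\emph{Step 1: Admissibility.} After a review at $x$, Lemma \ref{lem:band} gives $|K-k^*(x)|\le Ms(x)v(x)$, so $0\le\ws-K\lesssim s(x)$. By induction, the values of $s$ at consecutive reviews differ by at most a factor of two, and the fee at a review is $\lesssim\eps s(x)$. Thus, $|W-x|\lesssim\eps s(x)$ until the next review, and $|D_y(W)-D_y(x)|\lesssim\eps/\delta\lesssim\sqrt\eps$. This is less than $\eps^{1/4}$, so at all times before ruin,
\begin{equation}\label{eq:states}
j_y=D_y(W)\qquad\text{whenever }|D_y(W)|=1.
\end{equation}
By Lemma \ref{lem:band} again,
\begin{equation}\label{eq:position}
|\Pi-\pi^*(W)|\le M(sv)(W),\qquad\pi^0(W)/2\le\Pi\lesssim s(W).
\end{equation}
Between reviews, wealth solves a linear equation whose drift and volatility are $O(s)$. Each waiting time, therefore, exceeds a constant multiple of $\eps^2$ with conditional probability at least $1/2$. Hence, reviews do not accumulate, and the strategy is admissible.

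\emph{Step 2: The corrector.} For the current states $j$, define
\[
\chi(x)=\frac\eps2\int\big(1-j_yD_y(x)\big)\,dy\ge0,\qquad f(x)=\int|\varphi(x,y)|\,\one_{\{j_y\varphi(x,y)<0\}}\,dy.
\]
By \eqref{eq:FBP}, \eqref{eq:states}, and Lemma \ref{lem:band}, at $x=W$ we have
\[
\tfrac12\chi''=\tfrac12\int j_y\,\varphi\,\one_{\{|D_y|<1\}}\,dy=h-f,\qquad\chi\lesssim\eps sv,\qquad|\chi'|\lesssim\eps v/\delta=\delta v^2.
\]
The first identity may fail on a fixed null set of wealth levels, which does not affect It\^o's formula.

Fix $\theta\in(0,1)$, and choose $\zeta\in C^2[a,\ws)$ with $|V'|\le\zeta\le(1+\theta)|V'|$ and with $\zeta$ proportional to $|V'|$ near $\ws$. Apply It\^o's formula to the non-negative process $e^{-\la t}(\zeta\chi)(W_t)$. Between reviews, its drift, without the discount factor, is $\zeta(h-f)\sig^2\Pi^2+O(\eps^{1/3}Vv^2)$. At a review after time $0$, changing the states lowers $\zeta\chi$ by at least
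\[
(1-\eps^{1/4})\,\eps\zeta\,|\Delta K|\ge(1-o(1))\,\eps\zeta\,|\Delta Z|.
\]
Paying the fee then changes $\zeta\chi$ by only $O(\eps^{1/3})\,\eps\zeta|\Delta Z|$. The initial trade and the sales between reviews contribute $O(\eps)$ to $\eps\N(|V'|)$. Therefore,
\begin{equation}\label{eq:upper}
(1-o(1))\,\eps\N(|V'|)+\av{|V'|f\sig^2\Pi^2}\le\av{\zeta h\sig^2\Pi^2}+O\big(\eps^{1/3}\av{Vv^2}+\eps\big).
\end{equation}

By \eqref{eq:position}, both $H$ and $\zeta h\Pi^2$ are $\lesssim Vv^2$. Thus, \eqref{eq:excess} and \eqref{eq:upper} give $\calE\lesssim\av{Vv^2}+\eps\lesssim1$. Now, \eqref{eq:green} and the lower bound on $\Pi$ give $\av{Vv^2}\lesssim Q$; above $b$, use $v=\eps^{1/3}$. Hence, $\calE\lesssim Q\to0$.

Apply \eqref{eq:green} once more. The right side of \eqref{eq:upper} is at most $(1+\theta)T+o(Q)+CV(b)\eps^{2/3}$, with $C$ independent of $b$. We may let $\theta\to0$ and $b\to\ws$. By \eqref{eq:H}, it remains to show that, under \eqref{eq:four},
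\begin{equation}\label{eq:remain}
\av{|V'|\,\big(F(\pi^*,\Pi)-f\big)^+\sig^2\Pi^2}=o(T).
\end{equation}

\emph{Step 3: Dollars out of order.} Let $S=\{y:j_y=1\}$ and $S^*=(y_0,K)$; these sets have the same measure. At $x=W$, we have $F(\pi^*,\Pi)=-\int_{k^*}^K\varphi\,dy$, so
\begin{equation}\label{eq:rearr}
F(\pi^*,\Pi)-f=\int(\one_S-\one_{S^*})\,\varphi\,dy.
\end{equation}
The integrand vanishes unless $|y-k^*|\le Msv$ and $x-y\ge\pi^0/2$. Also, $\varphi$ decreases in $y$ on the range $\pi^0/2\le x-y\le3\pi^*/2$. Hence, \eqref{eq:rearr} is non-positive whenever $v\le R^{-2}$, for a suitably large, fixed $R$. By Lemma \ref{lem:scale}(iii), we only need to consider $|W-z|\le R\sqrt\eps$ with $z\in\calZ_R$.

Say that a pair $y_1<y_2$ is \emph{inverted} if $j_{y_1}=-1$ and $j_{y_2}=1$. We claim that, for almost every pair and for $\eps$ below a deterministic threshold depending on the pair, the pair is never inverted while $|W-z|\le R\sqrt\eps$.

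Set $u_i=z-y_i$. If $u_1>\pi_-$ or $u_2<\pi_+$, then the claim follows from Lemma \ref{lem:blowup} and \eqref{eq:states}. If $\pi_+<u_2<u_1<\pi_-$, then $\xi_\pm(u_1)<\xi_\pm(u_2)$ by \eqref{eq:four} and Proposition \ref{prop:jumps}. Take $R'$ larger than $R$ and than each $1+|\xi_\pm(u_i)|$. By Lemma \ref{lem:blowup}, for small $\eps$, on the interval $|x-z|\le R'\sqrt\eps$,
\[
D_{y_2}\ge1-\eps^{1/4}\ \Longrightarrow\ D_{y_1}=1,\qquad D_{y_1}\le-1+\eps^{1/4}\ \Longrightarrow\ D_{y_2}=-1.
\]
Thus, no review in this interval can invert the pair. The pair is not inverted initially. Nor is it inverted when wealth enters the interval, because $D_{y_1}=D_{y_2}=\pm1$ within $\sqrt\eps$ of its ends. The claim follows.

By bounded convergence, the planar measure of the inverted pairs is uniformly $o(1)$ while $|W-z|\le R\sqrt\eps$. Every pair in $(S^*\setminus S)\times(S\setminus S^*)$ is inverted, and the two factors have equal measure. Thus, \eqref{eq:rearr} is uniformly $o(1)$ there. By \eqref{eq:green}, this part of \eqref{eq:remain} is $o(\sqrt\eps)$, which is $o(T)$ by Proposition \ref{prop:jumps}.
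\end{proof}

For the lower bound, we must handle arbitrary strategies, including those with very large or negative positions. By Proposition \ref{prop:upper}, it is enough to consider a family of strategies, indexed by $\eps$, with $\calE\lesssim Q$. Fix such a family.

\begin{lemma}\label{lem:test}
Fix a non-negative $\zeta\in C^2_c((a,\ws))$. Let $\chi(x,k)$ depend on $\eps$ and have the following properties for $x$ in a fixed neighborhood of the support of $\zeta$.
\begin{enumerate}
\item[(a)] $\chi_x$ is Lipschitz in $x$, and $\chi_{xx}$ is bounded and is Lipschitz in $k$, uniformly in $x$.
\item[(b)] $|\chi|\lesssim\eps$, and $|\chi(x,k)-\chi(x,k')|\le\eps|k-k'|$.
\item[(c)] $|\chi_x(x,k)|\le\omega(x)$, in which $\omega\lesssim\eps^{1/3}$ and $\int\omega\,dx=o(Q)$.
\end{enumerate}
Then,
\[
\av{\tfrac12\,\zeta\,\chi_{xx}(W,K)\,\sig^2\Pi^2}\le\eps\N(\zeta)+o(Q).
\]
\end{lemma}

\begin{proof}
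We may assume that $\chi$ is smooth. Indeed, mollification preserves (b) and (c). By (a), the mollified second derivatives converge boundedly for almost every $x$ and all $k$, which is enough by \eqref{eq:green}.

Apply It\^o's formula to $e^{-\la t}\zeta(W_t)\chi(W_t,K_t)$, a process of size $O(\eps)$. Because $K$ has finite variation, the drift terms other than the one displayed are $\lesssim(\omega+\eps)(1+\Pi^2)$ in absolute value, and they vanish outside the support of $\zeta$. On that support, $1+\Pi^2\lesssim\Pi^2+H$. By \eqref{eq:green}, these terms contribute $O(\int\omega+\eps+\eps^{1/3}\calE)=o(Q)$.

During a trade, $(W,K)$ moves along a segment with $dW=-\eps\,d|Z|$ and $|dK|\le(1+\eps)\,d|Z|$. So, trades contribute at most $(1+\eps)\eps\N(\zeta)+O(\eps^{1/3}\calE)$ in absolute value. Finally, $\eps\N(\zeta)\lesssim\calE$.
\end{proof}

\begin{proposition}\label{prop:lower}
$\liminf L(\eps)/T(\eps)\ge1$, and the inequality is strict if \eqref{eq:four} fails.
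\end{proposition}

\begin{proof}
\emph{Step 1: Continuous $l$.} Take $\chi(x,k)=-\frac\eps2\int\sgn(k-y)D_y(x)\,dy$. By Lemma \ref{lem:band}, it satisfies the conditions of Lemma \ref{lem:test}, with $\omega$ a multiple of $\delta v^2$. By \eqref{eq:FBP},
\[
\tfrac12\chi_{xx}=h-f,\qquad f(x,k)=\left|\int_{k^*(x)}^k|\varphi(x,y)|\,\one_{\{|D_y(x)|<1\}}\,dy\right|.
\]
Let $\pi=x-k$. If $\pi>0$, then $f\le F(\pi^*,\pi)$. If $\pi<0$, then $F(\pi^*,\pi)\ge\gamma/(2\pi^*)$, while $f\le2h$ tends to zero uniformly on the support of $\zeta$, by Lemma \ref{lem:scale}(iii). In all cases, $|V'|f\sig^2\pi^2\le H$. For $\zeta\le|V'|$, Lemmas \ref{lem:verif} and \ref{lem:test} now give
\[
\int\zeta\,G\,h\,dx\le\calE+o(Q).
\]
Choose $\zeta\ge(1-\theta)|V'|$ on $[a+\theta,\ws-\theta]$. By \eqref{eq:dom}, the contribution of the two end intervals to $T$ is $\lesssim(\theta+\theta^{p-1})\eps^{2/3}$. Letting $\theta\to0$ gives $\calE\ge(1-o(1))T$.

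\emph{Step 2: Discontinuous $l$.} In this case, $Q\asymp\sqrt\eps$. Fix a discontinuity $z$ and a compact interval $U\subset(\pi_+,\pi_-)$. Write $\xi=(x-z)/\sqrt\eps$ and $q=|z-k|$, and take
\[
\chi(x,k)=\frac\eps2\int_U\sgn(q-u)\,D^{\psi_u}(\xi)\,du.
\]
Its derivatives in $x$ vanish outside a bounded range of $\xi$, and $|\chi_x|\lesssim\sqrt\eps$, so Lemma \ref{lem:test} applies. Let $\bar q$ be the point of $[\pi_+,\pi_-]$ nearest to $q$. For $\pm\xi>0$, we have
\begin{equation}\label{eq:minorant}
\int_U|\psi_u(\xi)|\,\one_{\{\pm(q-u)>0\}}\,du\le F(\pi_\pm,\bar q),
\end{equation}
and, consequently,
\[
\tfrac12\chi_{xx}\ge\frac12\int_U|\psi_u(\xi)|\,\one_{\{\xi_-(u)<\xi<\xi_+(u)\}}\,du-F(\pi_\pm,\bar q).
\]

For bounded $\xi$, we have $F(\pi_\pm,\bar q)\le F(\pi^*(x),\pi)+o(1)$, uniformly in $\pi=x-k\ne0$. To see this, note that $F(\pi^*(x),\pi)$ does not increase when we replace $\pi$ by $|\pi|$ and then project onto the smallest interval that contains $\pi_+$, $\pi_-$, and $\pi^*(x)$. The projected point is within $o(1)$ of $\bar q$, because $\pi^*(x)=\pi_\pm+o(1)$ and $\big|q-|\pi|\big|\le|x-z|$.

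Lemmas \ref{lem:verif} and \ref{lem:test}, therefore, give
\begin{equation}\label{eq:lowerjump}
\sqrt\eps\,\zeta(z)\,G(z)\int_U\kappa[\psi_u]\,du\le\av{H\zeta/|V'|}+\eps\N(\zeta)+o(\sqrt\eps).
\end{equation}
Sum over finitely many discontinuities, using functions $\zeta\le|V'|$ with disjoint supports. The right sides add up to at most $\calE+o(\sqrt\eps)$. Let $\zeta(z)\uparrow|V'(z)|$, let $U\uparrow(\pi_+,\pi_-)$, and exhaust the discontinuities. Proposition \ref{prop:jumps} gives $\liminf\calE/T\ge1$.

\emph{Step 3: A large jump.} Suppose $\pi_->4\pi_+$ at $z$. By Proposition \ref{prop:jumps}, there are compact intervals $U_1,U_2\subset(\pi_+,\pi_-)$ of equal positive length, with $U_1$ to the left of $U_2$, and an interval $I$ such that
\[
\sup_{U_1}\xi_+<\inf I<\sup I<\inf_{U_2}\xi_+.
\]
For small $\theta>0$, define the crossings
\[
\widetilde\psi_u=\psi_u+\theta\,\one_I\,\big(\one_{U_2}(u)-\one_{U_1}(u)\big).
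\]
If $U\supset U_1\cup U_2$, then \eqref{eq:minorant} remains true for $\widetilde\psi_u$, because $U_1$ precedes $U_2$. Hence, so does \eqref{eq:lowerjump}. For $u\in U_1$, the change occurs outside $[\xi_-,\xi_+]$, so $\kappa$ is unchanged. For $u\in U_2$, it lowers $\Xi_+$, strictly so on part of $(0,\kappa)$; thus, $\kappa$ strictly increases by \eqref{eq:kappa}. The gain does not depend on $U$, so it survives the limits in Step 2.
\end{proof}

\section{Specific poverty functions}\label{sec:specific}

In this section, we evaluate $T(\eps)$ in three settings. The assumptions of Section \ref{sec:statement} remain in force.

\subsection{The range of the two-thirds law}

We write $l\in W^{1,4/3}$ if $l$ is absolutely continuous and $\int|l'|^{4/3}dx<\infty$.

\begin{theorem}\label{thm:sobolev}
If $l\in W^{1,4/3}$, then
\[
\lim_{\eps\to0}\frac{L(\eps)}{\eps^{2/3}}=\Big(\frac{9\gamma}{32}\Big)^{1/3}\int_a^{\ws}\frac{G\,|V'|}{\pi^*}\,\big|1-(\pi^*)'\big|^{4/3}\,dx\in(0,\infty).
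\]
If $l\notin W^{1,4/3}$, then $L(\eps)/\eps^{2/3}\to\infty$.
\end{theorem}

The coefficient is the one that the smooth theory \cite{JS,KMK} predicts. The theorem shows that it is correct whenever $l\in W^{1,4/3}$, and that the law fails otherwise.

\begin{proof}
Note that $\eps^{-2/3}v^2=(v/\delta)^{4/3}$. Suppose $l\in W^{1,4/3}$, and let $\mathcal M$ be the Hardy--Littlewood maximal function of $|l'|$, which belongs to $L^{4/3}$. By Lemma \ref{lem:scale}(i), $v/\delta\le1+2\mathcal M$. By \eqref{eq:dom} and dominated convergence, it is enough to find the limit of $\eps^{-2/3}h(x)$ at points at which $k^*$ is differentiable and $\mathcal M$ is finite.

Suppose $\nu=(k^*)'(x)>0$. Set $\beta=(\eps/\nu)^{1/3}$, $y=k^*(x)+\nu\beta u$, and $\Gamma=\gamma/\pi^*(x)^3$. Because $v(x)=O(\nu\beta)$, only a bounded range of $u$ contributes to $h(x)$. Lemma \ref{lem:blowup} applies with $\psi(\xi)=\Gamma(\xi-u)$, for which $\xi_\pm=u\pm(3/(2\Gamma))^{1/3}$. Thus,
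\begin{equation}\label{eq:linear}
h(x)\sim\frac{\Gamma(\nu\beta)^2}{2}\int_{|u|^3<3/(2\Gamma)}|u|\,du=\Big(\frac{9\gamma}{32}\Big)^{1/3}\frac{\nu^{4/3}}{\pi^*(x)}\,\eps^{2/3}.
\end{equation}
The case $\nu<0$ follows by reflecting $\xi$. If $\nu=0$, take $\beta=\eps^{1/3}$ and $y=k^*(x)+\beta u$. The limit $\psi=-\Gamma u$ has one sign, so $h(x)=o(\eps^{2/3})$. Theorem \ref{thm:main} now gives the first assertion.

Conversely, suppose $\eps^{-2/3}L(\eps)$ is bounded along a sequence $\eps\to0$. Then $v/\delta$ is bounded in $L^{4/3}(a,\ws)$ along that sequence. Interpolate $l$ linearly on the grid $x_0=a$, $x_{i+1}=x_i+\delta(x_i)/2$. By Lemma \ref{lem:scale}(i), the slope of the interpolant is $\lesssim v/\delta$ in absolute value. The interpolants are, therefore, bounded in $W^{1,4/3}$, and they converge to $l$ almost everywhere. Because $l$ is monotone, $l\in W^{1,4/3}$.
\end{proof}

\subsection{Poverty functions with jumps}

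The next result combines Theorem \ref{thm:main} with Proposition \ref{prop:jumps}.

\begin{theorem}\label{thm:jumps}
If $l$ is continuous, then $L(\eps)=o(\sqrt\eps)$. Otherwise, $L(\eps)\asymp\sqrt\eps$, and under \eqref{eq:four},
\[
\lim_{\eps\to0}\frac{L(\eps)}{\sqrt\eps}=\sum_zG(z)\,|V'(z)|\,\sqrt{\frac{2\gamma}{\pi_--\pi_+}}\int_{\pi_+}^{\pi_-}\sqrt{\frac{(u-\pi_+)(\pi_--u)}{u^3}}\,du,
\]
in which $\pi_\pm=\pi^*(z\pm)$.
\end{theorem}

\begin{remark}
For the poverty function $l_0\one_{\{x\le d\}}$ of \cite{CY}, \eqref{eq:HJB} gives $\pi_-/\pi_+=1+(p-1)l_0/(mpV(d))$. Thus, \eqref{eq:four} reads $(p-1)l_0\le3mpV(d)$. In that case, the advice is, to leading order, to sell the $u$th dollar of the risky asset when wealth rises to $d+\sqrt\eps\,\xi_+(u)$, and to buy it back when wealth falls to $d+\sqrt\eps\,\xi_-(u)$, for $\pi_+<u<\pi_-$.
\end{remark}

\subsection{Foster--Greer--Thorbecke poverty functions}

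Let $l(x)=l_0(d-x)_+^\alpha$ for $x\ge a$, with $l_0>0$ and $\alpha>0$. Theorem \ref{thm:jumps} covers $\alpha=0$. Define
\[
\nu_0=\frac{2l_0}{(\mu-r)|V'(d)|},\qquad\Gamma=\frac{\gamma}{\pi^0(d)^3},\qquad C_\alpha=\int_0^\infty\kappa\big[\,\xi\mapsto u-(-\xi)_+^\alpha\,\big]\,du.
\]

\begin{theorem}\label{thm:FGT}
\begin{enumerate}
\item[(i)] If $\alpha<1/4$, then $0<C_\alpha<\infty$, and
\[
L(\eps)\sim C_\alpha\,G(d)\,|V'(d)|\,\Gamma\nu_0^2\,\Big(\frac{\eps}{\Gamma\nu_0}\Big)^{\frac{2\alpha+1}{\alpha+2}}.
\]
\item[(ii)] If $\alpha=1/4$, then
\[
L(\eps)\sim\frac49\Big(\frac{9\gamma}{32}\Big)^{1/3}\Big(\frac{\nu_0}4\Big)^{4/3}\,\frac{G(d)\,|V'(d)|}{\pi^0(d)}\ \eps^{2/3}\log\frac1\eps.
\]
\item[(iii)] If $\alpha>1/4$, then $l\in W^{1,4/3}$, and the two-thirds law of Theorem \ref{thm:sobolev} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (iii) is immediate, so let $\alpha\le1/4$. By Theorem \ref{thm:main}, we may replace $L$ by $T$. By \eqref{eq:dpi},
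\[
k^*(x)=k^*(d)-\nu_0(d-x)_+^\alpha+O(|x-d|).
\]
Define $\beta$ by $\Gamma\nu_0\beta^{2+\alpha}=\eps$, and write $x=d+\beta\xi$. Because $\delta+l(x-\delta)-l(x+\delta)\lesssim\delta\,(\delta+|x-d|)^{\alpha-1}$, we have $\delta(x)\gtrsim\beta(1+|\xi|)^{(1-\alpha)/3}$. Therefore,
\begin{equation}\label{eq:cusp}
v(x)^2\lesssim\beta^{2\alpha}(1+|\xi|)^{-4(1-\alpha)/3}.
\end{equation}

To prove (i), set $y=k^*(d)-\nu_0\beta^\alpha u$. Lemma \ref{lem:blowup} applies at $d$ with $\psi(\xi)=u-(-\xi)_+^\alpha$, which is a crossing for $u>0$ and has one sign for $u<0$. The bound \eqref{eq:cusp} is integrable in $\xi$ because $\alpha<1/4$. So, for fixed $b\in(d,\ws)$, Lemma \ref{lem:band} and dominated convergence give
\[
\frac{1}{\Gamma\nu_0^2\beta^{2\alpha+1}}\int_a^bG\,|V'|\,h\,dx\ \longrightarrow\ C_\alpha\,G(d)\,|V'(d)|<\infty.
\]
The interval $(b,\ws)$ contributes $O(\eps^{2/3})$ to $T$, which is negligible.

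To prove (ii), consider points $x\uparrow d$ with $(d-x)/\beta\to\infty$. At such points,
\[
\nu=(k^*)'(x)\sim\tfrac14\nu_0(d-x)^{-3/4},\qquad(\eps/\nu)^{1/3}=o(d-x),
\]
so $k^*$ is asymptotically linear on the scale $(\eps/\nu)^{1/3}$. Also, $v(x)\lesssim\eps^{1/3}\nu^{2/3}\to0$ by \eqref{eq:cusp}. Thus, the proof of \eqref{eq:linear} applies along these points. It follows that, on $R\beta<d-x<1/R$, the function $G|V'|h$ equals
\[
\Big(\frac{9\gamma}{32}\Big)^{1/3}\Big(\frac{\nu_0}4\Big)^{4/3}\frac{G(d)\,|V'(d)|}{\pi^0(d)}\cdot\frac{\eps^{2/3}}{d-x}
\]
up to a relative error that is uniformly small when $R$ is large and $\eps$ is small. The integral of $1/(d-x)$ over this range is $\frac49\log(1/\eps)+O(1)$. For fixed $R$, the rest of $(a,\ws)$ contributes $O(\eps^{2/3})$. This follows from \eqref{eq:cusp} for $x\le d+R\beta$, and from $\delta(x)\ge\min(x-d,\eps^{1/3})$ for larger $x$.
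\end{proof}

\section{Conclusions}\label{sec:concl}

For an individual with constant consumption and a constant hazard rate, we found the order of the loss from small transaction costs for every poverty function that is Lipschitz near the ruin level and vanishes near the safe level. When no jump of the frictionless strategy exceeds a factor of four, we also found the leading term and a strategy that attains it.

In the smooth theory, preferences affect only the coefficient of $\eps^{2/3}$. Here, they also determine the exponent. Within the Foster--Greer--Thorbecke family, once $\alpha$ falls below $1/4$, the more sharply the individual distinguishes poverty from its absence, the more she loses to a small trading cost. The headcount studied by Cohen and Young has the worst possible order, and to leading order, all of that loss arises near the poverty line.

For a jump by a factor larger than four, the loss still has order $\sqrt\eps$, but it is strictly larger than the dollar-by-dollar formula. We have not determined the constant in that case.

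\end{document}
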